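# Block-iterative deblurring with upper and lower bounds: convergence for inconsistent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a function $x$ with $a\le x\le b$ from finitely many values $y_i=\int h_i(t)x(t)\,dt$. Byrne's ABMART algorithm, formulated for matrices, converges when the data are consistent with the bounds or are used in a single block. We treat the remaining case, inconsistent data and several blocks, without changing the algorithm. We assume integrable bounds, data strictly within the range they allow, a starting point uniformly inside them, and non-negative kernels that are bounded away from zero on their supports, a class that includes all non-negative matrices. The behaviour is then governed by the maximal measure $\omega$ of a set on which different blocks can cancel. In the long-run root mean square, the fitted data lie within a constant times $\omega$ of their optimal values. The iterates converge for almost every data vector if and only if $\omega=0$. If no nontrivial combination of the kernels vanishes on a set of positive measure, as for Gaussian blur or Fourier data with a continuous variable $t$, they converge for all such data and all choices of blocks, to the limit of the simultaneous algorithm.

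## 1. Introduction

To deblur is to recover a function $x=x(t)$ from measured values $y_i$ of the integrals $Px_i=\int h_i(t)x(t)\,dt$, $i=1,\dots,I$. Once $x$ is represented by $J$ pixels, $P$ becomes an $I$ by $J$ matrix. The instrument fixes $I$, but the pixels can be made as small as we like, or dispensed with altogether. Prior bounds $a\le x\le b$ help to compensate for the shortage of data, although noisy data may be inconsistent with them.

Byrne [1] introduced the ABMART algorithm, a version of the multiplicative algebraic reconstruction technique that respects such bounds and uses the equations in $N$ blocks. Theorem 3.1 of [1] gives convergence for any $N$ if the constrained system has a solution. Otherwise it requires $N=1$, and the limit minimizes a cross-entropy cost function. For inconsistent data and $N>1$, Byrne remarks that the iterates cannot in general converge, and suspects a limit cycle.

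Limit cycles are well understood for additive methods [2, 3]; see the review [4]. For multiplicative methods the standard remedies modify the iteration, by relaxation parameters that tend to zero [5, 6] or by feeding the cycle back as new data [7]. The simultaneous algorithm has been analysed as mirror descent in [8]. In function spaces, weak subsequential convergence for solvable equations is known for the ordered-subsets expectation maximization method with bounded iterates [9] and for the entropic Landweber method [10]. Pouchol and Verdier [11] study finitely many data and a continuous unknown, with one block and no upper bound. We know of no convergence theorem for the unmodified ABMART in the case left open in [1].

In this paper we allow the unknown to live on a general measure space, so that matrices and integrals are treated together. For kernels bounded away from zero on their supports, we determine exactly when ABMART converges for almost all data, and we bound its error in every case. For positive, linearly independent, analytic kernels on a compact domain, the restriction to $N=1$ can simply be deleted from Byrne's theorem. For these kernels the failure to converge is caused by the pixels, and it fades as they are refined.

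The reason is that inconsistent data press the iterates against the bounds, where a step of fixed length has less and less effect. That the best fit takes the extreme values is familiar from the Markov moment problem [12]. A similar self-damping was found by Bailey and Piliouras [13] for gradient descent in two-strategy zero-sum games. Our Lyapunov function is modelled on those of dual averaging and conditional gradient methods [14, 15]. The new step is an estimate for a whole cycle of blocks, proposition 5.2.

We write $KL(p,q)=p\log(p/q)+q-p$ for the Kullback–Leibler distance between scalars, and $|\cdot|$ for the Euclidean norm.

## 2. From general bounds to the unit box

Let $\Omega$ carry a $\sigma$-finite measure $dt$, and let $a<b$ be integrable. Counting measure on $\{1,\dots,J\}$ gives the setting of [1]. The kernels $h_i$ are non-negative, and none vanishes almost everywhere. The indices $i$ are partitioned into blocks $S_1,\dots,S_N$. As in [1], the equations have been rescaled so that
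$$\sum_{i\in S_n}h_i(t)\le 1\qquad\text{for all } n \text{ and } t,\tag{2.1}$$
and the cost function refers to the rescaled equations. We consider only *admissible* data, those with $Pa_i<y_i<Pb_i$ for all $i$.

Replace $x$ by $(x-a)/(b-a)$, the measure by $d\mu=(b-a)\,dt/\int(b-a)\,dt$, and $y_i$ by $(y_i-Pa_i)/\int(b-a)\,dt$. This leaves the algorithm unchanged and multiplies the cost by a constant. So from now on $\mu$ is a probability measure, and $x$ belongs to $\mathcal X=\{x:0\le x\le1\}$. With $m_i=\int h_i\,d\mu\le1$, we have $0<y_i<m_i$. For $\lambda\in R^I$ put
$$P^T\lambda=\sum_i\lambda_ih_i,\qquad P_n^T\lambda=\sum_{i\in S_n}\lambda_ih_i .$$

Define
$$\ell_i(p)=\log\frac{p}{m_i-p},\qquad d_i(p,q)=KL(p,q)+KL(m_i-p,m_i-q).$$
Then $\ell_i'\ge4$, and
$$d_i(p,q)\ge2(p-q)^2,\qquad (\ell_i(q)-\ell_i(p))(q-p)=d_i(p,q)+d_i(q,p).\tag{2.2}$$
The cost function of [1] is $f(Px)$, where $f(v)=\sum_id_i(v_i,y_i)$. Its negative gradient is the *residual* $r(v)$, with entries $r_i(v_i)=\ell_i(y_i)-\ell_i(v_i)$. The Fermi–Dirac distance is
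$$D(z,x)=\int[KL(z,x)+KL(1-z,1-x)]\,d\mu .$$

The set $\mathcal X$ is weakly compact in $L^1$, so the strictly convex function $f$ has a unique minimizer $v^*$ on $P\mathcal X$. We have $0<v_i^*<m_i$, since $f$ has infinite slope at the boundary. Put $r^*=r(v^*)$ and $g^*=P^Tr^*$. The data are consistent exactly when $r^*=0$.

The support function of $P\mathcal X$ is $H(\lambda)=\int(P^T\lambda)_+\,d\mu$. Its subdifferential $\partial H(\lambda)$ consists of the vectors $Pz$, where $z\in\mathcal X$ equals one where $P^T\lambda>0$ and zero where $P^T\lambda<0$. For $v$ with $0<v_i<m_i$, the optimality condition reads
$$v=v^*\quad\text{if and only if}\quad v\in\partial H(r(v)).\tag{2.3}$$
In particular, every minimizer of the cost equals one where $g^*>0$ and zero where $g^*<0$.

## 3. The ABMART algorithm

Let $s(\theta)=\log(1+e^\theta)$ and $\sigma=s'$. We start from a function $x^0=\sigma(\theta^0)$ with $\theta^0$ bounded. Equations (3.1)–(3.4) of [1] then become
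$$\theta^{k+1}=\theta^k+P_n^Tr(Px^k),\qquad x^{k+1}=\sigma(\theta^{k+1}),\tag{3.1}$$
where $n=n(k)$. The steps $cN\le k<(c+1)N$ form *cycle* $c$. Each block is used once in each cycle, in an order that may change from cycle to cycle.

Let $x^*$ be the unique minimizer of $D(x,x^0)$ among those $x\in\mathcal X$ with $Px=v^*$. Our first theorem carries theorem 3.1 of [1] over to the present setting.

**Theorem 3.1.** *If the data are consistent, or if $N=1$, then $x^k\to x^*$ in $L^1$.*

For the other theorems we assume that **each $h_i$ is bounded away from zero on $\Omega_i=\{h_i>0\}$**. Every non-negative matrix has this property. We can then choose $\delta>0$ so that, for all $i$ and $j$,
$$\begin{gathered}h_i\ge\delta\text{ on }\Omega_i,\qquad \mu(\Omega_i\cap\Omega_j)\notin(0,\delta),\\ \delta\le y_i/m_i\le1-\delta,\qquad \delta\le x^0\le1-\delta .\end{gathered}\tag{3.2}$$
The extent to which the blocks can cancel one another is measured by
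$$\omega=\sup_{\lambda\in R^I}\mu\{t:\ P^T\lambda(t)=0\text{ and }P_n^T\lambda(t)\ne0\text{ for some }n\}.\tag{3.3}$$
This number does not depend on the data, and it is zero when $N=1$.

**Theorem 3.2.** *Assume (3.2). There is a constant $C$, depending only on $I$ and $\delta$, such that the following hold for every partition.*

*(a) For almost every $t$ with $|g^*(t)|>C\omega$ we have $x^k(t)\to x^*(t)$. Hence*
$$\limsup_{k\to\infty}\|x^k-x^*\|_1\le\mu\{|g^*|\le C\omega\}.$$

*(b) The fitted data satisfy*
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}|Px^k-Px^*|^2\le C^2\omega^2 .$$

**Theorem 3.3.** *Let each $h_i$ be bounded away from zero on $\Omega_i$, and fix the partition and $x^0$.*

*(a) If no nontrivial linear combination of the $h_i$ vanishes on a set of positive measure, then $x^k\to x^*$ in $L^1$ for every admissible $y$.*

*(b) If $\omega=0$, then $x^k\to x^*$ in $L^1$ for Lebesgue almost every admissible $y$, and $K^{-1}\sum_{k<K}\|x^k-x^*\|_1\to0$ for every admissible $y$.*

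*(c) If $\omega>0$, there is a non-empty open set of admissible $y$ for which $\{x^k\}$ does not converge in $L^1$.*

## 4. Proof of convergence for consistent data or a single block

Let $\gamma(p,\Delta)=\log(1-p+pe^\Delta)-p\Delta$. For $p=\sigma(\theta)$ we have
$$s(\theta+\Delta)-s(\theta)=p\Delta+\gamma(p,\Delta),\tag{4.1}$$
and $\gamma(p,\Delta)\ge0$ is the Fermi–Dirac distance from $p$ to $\sigma(\theta+\Delta)$.

**Proposition 4.1.** *Let $x\in\mathcal X$. For $i\in S_n$, let $Px_i$ and $q_i$ lie in $(0,m_i)$, and put $\xi_i=\ell_i(q_i)-\ell_i(Px_i)$. Then*
$$\int\gamma(x,P_n^T\xi)\,d\mu\le\sum_{i\in S_n}d_i(Px_i,q_i).$$

*Proof.* The function $\gamma$ is convex in $\Delta$ and vanishes at $\Delta=0$. By (2.1), $\gamma(x,P_n^T\xi)\le\sum_{i\in S_n}h_i\gamma(x,\xi_i)$. Since $\gamma$ is concave in $p$,
$$\int h_i\gamma(x,\xi_i)\,d\mu\le m_i\gamma(Px_i/m_i,\xi_i)=d_i(Px_i,q_i).\qquad\square$$

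Taking $q=y$, we obtain
$$D(x^k,x^{k+1})\le\sum_{i\in S_n}d_i(Px_i^k,y_i).\tag{4.2}$$

The next proposition replaces the compactness of a finite-dimensional box. Its proof follows the description of closures of exponential families by Csiszár and Matúš [16]. Let $\mathcal M$ be the closure in $L^1$ of $\{\sigma(\theta^0+P^T\lambda):\lambda\in R^I\}$. It contains all the iterates.

**Proposition 4.2.** *The set $\mathcal M$ is compact, and each $x\in\mathcal M$ minimizes $D(z,x^0)$ over those $z\in\mathcal X$ with $Pz=Px$. Consequently, a sequence in $\mathcal M$ whose images under $P$ tend to $v^*$ converges to $x^*$.*

*Proof.* Let $g_k$ lie in the span of the $h_i$. It suffices to find a subsequence of $\sigma(\theta^0+g_k)$ that converges almost everywhere to a function $x$ with the minimizing property. We prove this with $\Omega$ replaced by any measurable subset $\Omega'$, by induction on the dimension of the span in $L^1(\Omega')$.

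If $\{g_k\}$ is bounded in that space, a subsequence converges to some $g$, and we take $x=\sigma(\theta^0+g)$. For $Pz=Px$ we have
$$D(z,x^0)-D(x,x^0)=D(z,x)+\int g(z-x)\,d\mu=D(z,x)\ge0 .$$

Otherwise, along a subsequence, $\|g_k\|_1\to\infty$ and $g_k/\|g_k\|_1\to g\ne0$. The limit $x$ is then one where $g>0$ and zero where $g<0$. On $\Omega''=\Omega'\cap\{g=0\}$ the span has smaller dimension, and the induction hypothesis supplies $x$ there. If $Pz=Px$, the non-negative function $g(x-z)$ has integral zero, so $z=x$ outside $\Omega''$. The minimizing property on $\Omega''$ therefore gives the same property on $\Omega'$. $\square$

We now prove theorem 3.1 by the argument of [1]. By proposition 4.2 we need only show that $Px^k\to v^*$. With $\Delta=\theta^{k+1}-\theta^k$ and $z\in\mathcal X$,
$$\begin{aligned}D(z,x^k)-D(z,x^{k+1})&=\int(z-x^k)\Delta\,d\mu-D(x^k,x^{k+1})\\&=\int(z-x^{k+1})\Delta\,d\mu+D(x^{k+1},x^k).\end{aligned}\tag{4.3}$$

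*The consistent case.* Take $Pz=y$. By (2.2) and (4.2), the first expression in (4.3) is at least $\sum_{i\in S_n}d_i(y_i,Px_i^k)$. These sums therefore tend to zero. So do the residuals used in (3.1), and hence the steps. Every equation is used in every cycle, so $Px^k\to y$.

*The case of a single block.* Take $z=x^*$. Jensen's inequality and (2.1) give
$$D(x^{k+1},x^k)\ge\sum_id_i(Px_i^{k+1},Px_i^k).$$
The second expression in (4.3) is therefore at least
$$f(Px^{k+1})-f(Px^k)+\langle r(Px^k),v^*-Px^k\rangle\ge f(Px^{k+1})-f(v^*).$$
Summing over $k$ shows that $f(Px^k)\to f(v^*)$, so $Px^k\to v^*$. This proves theorem 3.1.

## 5. Proof of the error bounds

Throughout this section we assume (3.2). We first show that the residuals stay bounded.

**Proposition 5.1.** *There is $\epsilon>0$, depending only on $I$ and $\delta$, such that $Px_i^k$ and $v_i^*$ lie in $[\epsilon,m_i-\epsilon]$ for all $i$ and $k$.*

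*Proof.* By the symmetry $x\mapsto1-x$ it is enough to prove the lower bound. Fix $i$ and put $R=\log(2/\delta^3)$.

Suppose that $Px_i\le\delta^2/2$. Then $\int_{\Omega_i}x\,d\mu\le\delta/2$. For every $j$ with $\mu(\Omega_i\cap\Omega_j)>0$ it follows that $m_j-Px_j\ge\delta^2/2$, and so
$$r_j(Px_j)\ge-R-\log Px_j\ge-R.\tag{5.1}$$
The other kernels vanish almost everywhere on $\Omega_i$.

If $Px_i^k\le\delta^2/2$, then (5.1) gives $\theta^{k+1}\ge\theta^k-R$ on $\Omega_i$, and so $Px_i^{k+1}\ge e^{-R}Px_i^k$. If $Px_i^k>\delta^2/2$, then $Px_i^{k+1}$ is bounded away from zero, because Jensen's inequality and (4.2) give
$$KL(Px_i^k,Px_i^{k+1})\le D(x^k,x^{k+1})\le I\log(1/\delta).$$
Hence there is $\beta\in(0,1)$, depending only on $I$ and $\delta$, with $Px_i^{k+1}\ge\beta Px_i^k$ for all $k$.

Choose $\epsilon_1\le\delta^3/2$ with $\delta\log(1/\epsilon_1)>IR$. If $Px_i^k\le\epsilon_1$ at every step of a cycle, then by (5.1) the total increment of $\theta$ over that cycle is positive on $\Omega_i$. In that case $Px_i$ increases over the cycle. Otherwise it ends the cycle above $\beta^N\epsilon_1$. Since $Px_i^0\ge\delta^3$, induction gives $Px_i^{cN}\ge\beta^N\epsilon_1$ for all $c$, and we may take $\epsilon=\beta^{2I}\epsilon_1$.

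Finally, if $v_i^*\le\epsilon_1$, then (5.1) makes $g^*$ positive on $\Omega_i$. This would give $v_i^*=m_i\ge\delta^2$, a contradiction. $\square$

On these intervals $4\le\ell_i'\le M$, where $M=2/\epsilon$. Let $\Lambda$ be the image under $r$ of the product of the intervals. Define
$$\phi(\lambda)=\max_v\{-\langle\lambda,v\rangle-f(v)\},\qquad\Psi=H+\phi .$$
The gradient of $\phi$ is $-\hat v(\lambda)$, where $\hat v$ is the inverse of the map $r$. On the box $\Lambda$ the Hessian of $\phi$ is at least $1/M$. By (2.3), $r^*$ minimizes $\Psi$. Strong convexity gives, for $\lambda\in\Lambda$ and $w\in\partial H(\lambda)$,
$$\frac1{2M}|\lambda-r^*|^2\le\Psi(\lambda)-\Psi(r^*)\le\frac M2|w-\hat v(\lambda)|^2.\tag{5.2}$$

Let $\tilde v_i^c$ be the value of $Px_i^k$ at the step of cycle $c$ that uses equation $i$. For $c\ge1$ put
$$\rho^c=r(\tilde v^c),\qquad\bar\lambda^c=\frac1c\sum_{e=0}^{c-1}\rho^e,\qquad\xi^c=\rho^c-\bar\lambda^c,\qquad\hat v^c=\hat v(\bar\lambda^c).$$
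Both $\rho^c$ and $\bar\lambda^c$ lie in $\Lambda$, and
$$\theta^{cN}=\theta^0+cP^T\bar\lambda^c,\qquad\bar\lambda^{c+1}=\bar\lambda^c+\frac{\xi^c}{c+1},\qquad\xi_i^c=\ell_i(\hat v_i^c)-\ell_i(\tilde v_i^c).\tag{5.3}$$
The last identity says that $\xi^c$ is the residual that would arise if the data were $\hat v^c$.

Our Lyapunov function is
$$L_c=\int s(\theta^{cN})\,d\mu+c\,\phi(\bar\lambda^c).$$
Since $|s(\theta)-\theta_+|\le\log2$, we have
$$L_c=c\,\Psi(\bar\lambda^c)+O(1).\tag{5.4}$$

**Proposition 5.2.** *There is a constant $A$, depending only on $I$ and $\delta$, such that, as $c\to\infty$,*
$$L_{c+1}-L_c\le\Psi(\bar\lambda^c)-M^{-2}|\xi^c|^2+A\omega^2+o(1),\tag{5.5}$$
$$|Px^k-\hat v^c|^2\le A(|\xi^c|^2+\omega^2)+o(1)\qquad(k\text{ in cycle }c),\tag{5.6}$$
$$\Psi(\bar\lambda^c)-\Psi(r^*)\le A(|\xi^c|^2+\omega^2)+o(1).\tag{5.7}$$

*Proof.* Since $\Lambda$ is compact, it suffices to argue along a subsequence of cycles for which $\bar\lambda^c$ converges, say to $\lambda$. Divide $\Omega$ into
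$$U=\{P^T\lambda\ne0\},\qquad Z=\{P_n^T\lambda=0\text{ for all }n\},$$
and the remaining set $W$. By (3.3), $\mu(W)\le\omega$. Let $\chi$ be the indicator of $\{P^T\lambda>0\}$, and let $\Delta s=s(\theta^{(c+1)N})-s(\theta^{cN})$. We omit the superscript $c$ from $\rho$, $\xi$, $\tilde v$ and $\hat v$. Sums over $k$ run through cycle $c$.

On $U$ we have $\theta^k/c\to P^T\lambda$, so $x^k\to\chi$ at all steps of the cycle. By dominated convergence,
$$\int_U\Delta s\,d\mu=\int_U\chi P^T\rho\,d\mu+o(1)=H(\bar\lambda^c)+\sum_k\int_Ux^kP_n^T\xi\,d\mu+o(1).\tag{5.8}$$

On $Z$ we have $\theta^{k+1}-\theta^k=P_n^T\xi+o(1)$ uniformly. We apply (4.1), and then proposition 4.1 with $q=\hat v$, as (5.3) permits. Since $\gamma\ge0$, its integral over $Z$ is at most its integral over $\Omega$. Thus
$$\int_Z\Delta s\,d\mu\le\sum_k\int_Zx^kP_n^T\xi\,d\mu+\sum_id_i(\tilde v_i,\hat v_i)+o(1).\tag{5.9}$$

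On $W$ the total increment of $\theta$ over the cycle is $P^T\xi+o(1)$, and $s$ is 1-Lipschitz. Hence
$$\int_W\Delta s\,d\mu\le\sum_k\int_Wx^kP_n^T\xi\,d\mu+2\sqrt I\,\omega|\xi|+o(1).\tag{5.10}$$

The sums over $k$ in (5.8)–(5.10) add up to $\langle\xi,\tilde v\rangle$. By (5.3) and Taylor's formula,
$$(c+1)\phi(\bar\lambda^{c+1})-c\,\phi(\bar\lambda^c)=\phi(\bar\lambda^c)-\langle\xi,\hat v\rangle+O(1/c).$$
By (2.2) and (5.3),
$$\langle\xi,\tilde v-\hat v\rangle+\sum_id_i(\tilde v_i,\hat v_i)=-\sum_id_i(\hat v_i,\tilde v_i)\le-2M^{-2}|\xi|^2.\tag{5.11}$$
Adding these estimates and using $2\sqrt I\,\omega|\xi|\le M^{-2}|\xi|^2+IM^2\omega^2$, we obtain (5.5).

For two steps $k$ and $k'$ of the cycle, the same division of $\Omega$ gives
$$\|x^k-x^{k'}\|_1\le\sqrt I\,|\xi|/4+\omega+o(1).$$
This bounds each entry of $Px^k-\tilde v$. Since $|\tilde v-\hat v|\le|\xi|/4$, (5.6) follows.

Finally, let $z$ equal $\chi$ on $U$ and $x^{cN}$ elsewhere. Then $Pz\in\partial H(\lambda)$ and $Pz=Px^{cN}+o(1)$. Applying (5.2) at $\lambda$ and then (5.6), we obtain (5.7), after enlarging $A$. $\square$

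We can now prove theorem 3.2. The constants $A_1,A_2,A_3$ below depend only on $I$ and $\delta$. Put $\alpha_c=L_c/c-\Psi(r^*)$. By (5.4), (5.5) and (5.7),
$$(c+1)(\alpha_{c+1}-\alpha_c)=L_{c+1}-L_c-\frac{L_c}c\le-\frac{\alpha_c}{AM^2}+A_1\omega^2+o(1).$$
Since $\sum1/c$ diverges, $\limsup\alpha_c\le A_2\omega^2$. With (5.2) and (5.4) this gives
$$\limsup_c\,[\Psi(\bar\lambda^c)-\Psi(r^*)]\le A_2\omega^2,\qquad\limsup_c|\bar\lambda^c-r^*|\le A_3\omega.\tag{5.12}$$

For $k$ in cycle $c$ we have $\theta^k/c=g^*+P^T(\bar\lambda^c-r^*)+o(1)$. Wherever $|g^*|>\sqrt I\,A_3\omega$, therefore, $\theta^k$ tends to infinity with the sign of $g^*$. This proves (a).

Next, sum (5.5) over $1\le c<K$. We have $L_K\ge K\Psi(r^*)-O(1)$ by (5.4), so (5.12) gives
$$\limsup_K\frac1K\sum_{c<K}|\xi^c|^2\le M^2(A+A_2)\omega^2 .$$
Part (b) now follows from (5.6), (5.12) and $|\hat v^c-v^*|\le|\bar\lambda^c-r^*|/4$. This concludes the proof of theorem 3.2.

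## 6. Proof of the convergence criterion

*Independent kernels.* The hypothesis of theorem 3.3(a) implies $\omega=0$. If $r^*=0$, theorem 3.1 applies. If $r^*\ne0$, then $g^*\ne0$ almost everywhere, and theorem 3.2(a) applies.

*The case $\omega=0$.* The statement about averages follows from theorem 3.2(b) and proposition 4.2.

Call $y$ *regular* if $v^*$ lies in the relative interior of $\partial H(r^*)$. We first show that almost every $y$ is regular. We use the following theorem of Drusvyatskiy and Lewis [17]. If $\Gamma$ is a proper convex function on $R^I$, then, for almost every $p$, any minimizer $\lambda$ of $\Gamma-\langle p,\cdot\rangle$ has $p$ in the relative interior of $\partial\Gamma(\lambda)$.

Take $\Gamma=H+\frac12|\cdot|^2$. The minimizer $\lambda(p)$ is then a Lipschitz function of $p$. For $p=r^*+v^*$ it equals $r^*$, by (2.3). So the irregular data give vectors $p$ in a null set. The data can be recovered from $p$ through
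$$\ell_i(y_i)=\lambda_i(p)+\ell_i(p_i-\lambda_i(p)),$$
which defines a locally Lipschitz map on an open set. Hence the irregular data form a null set.

Now let $y$ be regular. By (5.12), $\bar\lambda^c\to r^*$ and $\hat v^c\to v^*$. Outside $E=\{g^*=0\}$ we have $x^k\to x^*$. Put $w^*=P(x^*1_E)$ and
$$G(\lambda)=\int_Es(\theta^0+P^T\lambda)\,d\mu-\langle\lambda,w^*\rangle .$$
Let $V$ be the span of the set $\{P(z1_E):z\in\mathcal X\}$. The convex function $G$ is constant in directions orthogonal to $V$. Regularity says that $w^*$ is interior to this set, relative to $V$, so $G$ grows at least linearly on $V$. Therefore $G$ attains its minimum. Moreover, for each $\eta>0$, $|\nabla G|$ is bounded away from zero on $\{G\ge\min G+\eta\}$.

Write $G_c=G(c\bar\lambda^c)$. Since $\omega=0$, the set $E$ agrees almost everywhere with the set $Z$ of proposition 5.2 for $\lambda=r^*$. On $E$ we have $P^T\rho^c=P^T\xi^c+o(1)$. From (5.9), the convergence outside $E$, and (5.11), we obtain
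$$\begin{aligned}G_{c+1}-G_c&\le\langle\xi^c,\tilde v^c-v^*\rangle+\sum_id_i(\tilde v_i^c,\hat v_i^c)+o(1)\\&\le-2M^{-2}|\xi^c|^2+o(1).\end{aligned}\tag{6.1}$$
Also $\nabla G(c\bar\lambda^c)=Px^{cN}-v^*+o(1)$. By (5.6), its squared norm is at most $A|\xi^c|^2+o(1)$.

So, for large $c$, the sequence $G_c$ decreases by a fixed amount whenever it exceeds $\min G+\eta$, and it never increases by more than $o(1)$. Hence $G_c\to\min G$. Now (6.1) gives $\xi^c\to0$, and (5.6) gives $Px^k\to v^*$. By proposition 4.2, $x^k\to x^*$. This proves (b).

*The case $\omega>0$.* Suppose that, for some data, $x^k\to x$ in $L^1$. By proposition 5.1, $0<Px_i<m_i$, and so $\bar\lambda^c\to r(Px)$. Then (5.3) shows that $Px\in\partial H(r(Px))$. By (2.3) and proposition 4.2, $x=x^*$. Passing to the limit in (3.1), we find that convergence requires
$$x^*\in\mathcal M\qquad\text{and}\qquad x^*(1-x^*)P_n^Tr^*=0\ \text{ almost everywhere, for all }n.\tag{6.2}$$
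The vectors $v^*$ and $r^*$ depend continuously on $y$, by uniqueness of the minimizer. By proposition 4.2, the data satisfying (6.2) therefore form a relatively closed subset of the admissible data. It remains to find one admissible $y$ that violates (6.2).

Choose $\lambda$ and $n$ so that $W=\{P^T\lambda=0,\ P_n^T\lambda\ne0\}$ has positive measure. Let $\mathcal I$ be the set of $i$ with $\mu(\Omega_i\cap W)>0$. For $i\notin\mathcal I$ put $y_i=m_i/2$. Let $z$ minimize
$$\sum_{i\notin\mathcal I}d_i(Px_i,y_i)-\sum_{i\in\mathcal I}\lambda_iPx_i$$
over $\mathcal X$. This expression does not depend on the values of $x$ on $W$, so we may take $z=\frac12$ there. Then $0<Pz_i<m_i$ for $i\in\mathcal I$. The same holds for the other $i$, because $d_i$ has infinite slope at the endpoints.

For $i\in\mathcal I$ choose $y_i$ so that $r_i(Pz_i)=\lambda_i$. The optimality condition for $z$ becomes $Pz\in\partial H(r(Pz))$, so $Pz=v^*$. It follows that $P_n^Tr^*=P_n^T\lambda\ne0$ almost everywhere on $W$.

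We also have $0<x^*<1$ almost everywhere on $W$. Otherwise $D(\cdot,x^0)$ would have derivative $-\infty$ at $x^*$ in the direction of $z$, contrary to the definition of $x^*$. Thus (6.2) fails, and theorem 3.3 is proved.

## 7. Applications

*Analytic kernels.* Let $\Omega\subset R^d$ be compact, and let $\mu$ be absolutely continuous. Suppose that the $h_i$ are positive on $\Omega$, and real-analytic and linearly independent on a connected neighbourhood of $\Omega$. A nonzero analytic function vanishes only on a null set, so theorem 3.3(a) applies.

This covers Gaussian blur sampled at distinct points. It also covers Fourier data on one period, written with the kernels $1$, $2+\cos jt$ and $2+\sin jt$ and rescaled, in the manner of section 2 of [1]. For Gaussians truncated to balls, the same argument applies on each set where a fixed collection of kernels is nonzero. It gives $\omega=0$, so theorem 3.3(b) applies.

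*Matrices.* For a matrix, $\omega=0$ exactly when the nonzero entries of each column lie in a single block. In every other case theorem 3.3(c) confirms Byrne's remark on an open set of data. But $\omega$ can be small. If every $I$ columns are linearly independent, then, in the original variables,
$$\omega\le(I-1)\,\frac{\max_j(b_j-a_j)}{\sum_j(b_j-a_j)} .$$
For equal widths $b_j-a_j$, theorem 3.2(b) thus gives an error $O(1/J)$ when $I$ and $\delta$ are fixed.

*Refining the pixels.* Take analytic kernels as above, inconsistent data, and $x^0=\frac12$. Replace each $h_i$ by its averages over $J$ pixels, and let the largest oscillation $\tau_J$ of a kernel on a pixel tend to zero. One $\delta$ serves for all $J$. By compactness of the unit sphere,
$$\omega_J\le\sup_{|\lambda|=1}\mu\{|P^T\lambda|\le\sqrt I\,\tau_J\}\to0 .$$
The sets of attainable data converge to $P\mathcal X$, so $g_J^*\to g^*$ uniformly. Theorem 3.2(a) now shows that the iterates $x^{k,J}$ of the matrix algorithm satisfy
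$$\limsup_k\|x^{k,J}-x^*\|_1\le\mu\{|g^*|\le C\omega_J+\|g_J^*-g^*\|_\infty\}\to0\qquad(J\to\infty).$$

*Sharpness.* The order of the bound in theorem 3.2(a) cannot be improved. Let $J\ge3$ be odd, and let $\mu$ be uniform on the points $t_j=(j-\frac12)/J$. Take $h_1=(1+t)/3$ and $h_2=(2-t)/3$ in separate blocks, and $x^0=\frac12$. Then $\omega=1/J$.

Let $z$ equal $0$, $\frac12$ or $1$ according as $t$ is less than, equal to or greater than $\frac12$. Choose $y$ so that $r(Pz)=(1,-1)$. Then $x^*=z$, $g^*=(2t-1)/3$, and $\delta$ can be chosen independently of $J$. Theorem 3.2(a) bounds the limiting error by $O(1/J)$.

Conversely, let $\eta$ be a small absolute constant, and suppose that $\|x^k-x^*\|_1\le\eta/J$ before a step with the first equation. Then $r_1\ge\frac12$, and the middle pixel is within $\eta$ of $\frac12$. The step increases $\theta$ there by at least $\frac14$, which carries that pixel above $\frac12+\eta$. Hence $\limsup_k\|x^k-x^*\|_1\ge\eta/J$.

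*Speed of convergence.* When $g^*$ crosses zero transversally we also obtain a rate.

**Proposition 7.1.** *Assume (3.2) and $\omega=0$. Suppose that $\mu\{|P^T\lambda|\le\tau\}\le B\tau$ for all $\tau>0$ and all $\lambda$ near $r^*$. Then $\|x^k-x^*\|_1=O(k^{-1}\log k)$.*

*Proof.* Put $\zeta^c=c(\bar\lambda^c-r^*)$, which is $o(c)$ by (5.12). Let $\chi^c$ be the indicator of $\{P^T\bar\lambda^c>0\}$, and let $e_c=\|\chi^c-x^*\|_1$. For $k$ in cycle $c$, the function $|x^k-\chi^c|$ is at most a constant times $\exp(-c|P^T\bar\lambda^c|)$. The hypothesis therefore gives $\|x^k-\chi^c\|_1=O(1/c)$.

With $Q=\mathrm{diag}(\ell_i'(v_i^*))$, Taylor's formula yields
$$\zeta^{c+1}-\zeta^c=\rho^c-r^*=-QP(\chi^c-x^*)+O(e_c^2+1/c).$$
Since $(\chi^c-x^*)P^T\bar\lambda^c\ge0$, and $|\chi^c-x^*|$ is the indicator of a set of measure $e_c$,
$$\langle\zeta^c,P(\chi^c-x^*)\rangle\ge c\int|g^*|\,|\chi^c-x^*|\,d\mu\ge\frac{ce_c^2}{2B}.$$
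For $q_c=(1+\langle\zeta^c,Q^{-1}\zeta^c\rangle)^{1/2}$ it follows that
$$q_{c+1}^2\le q_c^2-ce_c^2/B+O\big(q_c(e_c^2+1/c)\big).$$
As $q_c=o(c)$, the terms in $e_c^2$ eventually have a non-positive sum. Hence $q_{c+1}\le q_c+O(1/c)$, and $|\zeta^c|=O(\log c)$. Finally,
$$e_c\le\mu\{|g^*|\le\sqrt I\,|\zeta^c|/c\}=O(c^{-1}\log c).\qquad\square$$

The transversality hypothesis holds if $\Omega$ is a compact interval, $\mu$ has a bounded density, the kernels are continuously differentiable, and the zeros of $g^*$ are simple.

## 8. Conclusions

For kernels bounded away from zero on their supports, the behaviour of ABMART on inconsistent data is controlled by the measure $\omega$ of the sets on which blocks can cancel. The iterates converge for almost all admissible data exactly when $\omega=0$. If no nontrivial combination of the kernels vanishes on a set of positive measure, they converge for all admissible data and all partitions. In both cases the limit is that of the simultaneous algorithm, and no relaxation is needed.

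Some questions remain. When $\omega=0$ but the kernels are not independent in this sense, we have proved only convergence in the mean on an exceptional null set of data. Our constant $C$ is far too large for numerical use. Finally, the proofs use finite bounds and the linear form of (3.1), so they do not cover $b=+\infty$ or the companion ABEMML algorithm of [1].
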